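# Obnoxious Facility Location Problems: A Polynomial Barrier for Strategyproof Mechanisms between the Harmonic Mean and the Minimum Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An obnoxious facility is to be placed on the segment $[0,1]$. Each of $n$ agents has a private location and wants to maximize their expected distance from the facility. We ask how well randomized strategyproof mechanisms can approximate the $L_p$-aggregated utility for negative $p$, when a lottery is evaluated by the expected value of the aggregate. The only case studied before is the minimum utility ($p=-\infty$), with bounds $3/2$ and $O(\sqrt n)$.

We show that the difficulty is not monotone in $p$. The optimal ratio is constant for each fixed $p>-1$, and logarithmic up to a $\log\log n$ factor at $p=-1$. It is *polynomial in $n$ for every fixed finite $p<-1$*, and yet only polylogarithmic at $p=-\infty$. For inverse-square nuisance ($p=-2$) it lies between $\Omega(n^{1/5})$ and $O(n^{2/9}\log^9 n)$. One group strategyproof mechanism, independent of $p$, attains all our upper bounds up to polylogarithmic factors. The exact polynomial exponent remains open. Our two bounds on it are within a factor $4/3$ of each other, and their quotient tends to $1$ at both ends of the range.

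## 1 Introduction

Facility location is a central model of approximate mechanism design without money [15]. A planner chooses a site from reported locations and must make truthful reporting a dominant strategy. The basic question is how much welfare this requirement costs.

**Obnoxious Facility Location Problems.** Residents want a landfill or an incinerator to be far away, and the harm it does falls mostly on those closest to it. Total distance reflects this poorly, since it is often maximized next to somebody's home. Minimum distance ignores how many people are affected. A natural compromise is to add up a nuisance that decays with distance, such as $\sum_i|x_i-y|^{-q}$ for agents at $x_i$ and a facility at $y$. The case $q=2$ is the inverse-square law. See [6] for a review of obnoxious location models.

**Mechanism Design for Obnoxious Facility Location Problems.** Chan, Lin and Wang [3] proposed a unified treatment of the $L_p$-aggregated utilities for $p\in[-\infty,\infty]$. They give constant bounds for $p>0$ and for the geometric mean, and an $O(\sqrt n)$ bound for $p=-\infty$. They leave finite negative $p$ aside, because a distance can be zero. These objectives extend continuously to zero distances, and maximizing the one with $p=-q$ is the same as minimizing the nuisance above.

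This leaves three questions. Where does constant approximation end? Is the egalitarian objective the hardest member of the family? Can one mechanism serve the whole family? To our knowledge, no lower bound growing with $n$ has been published for randomized mechanisms at any $p$.

### 1.1 Our Contributions

Our lower bounds hold for all randomized mechanisms that are strategyproof (SP) in expectation. Our mechanisms are group strategyproof (GSP), meaning that no coalition can make all its members strictly better off. For $q=-p\in[1,\infty)$, define

$$
\theta=1-\frac1q,\qquad \gamma^-(q)=\frac{\theta}{q+\theta\max\{1,3-q\}},\qquad \gamma^+(q)=\frac{\theta}{q+\theta^2}.
$$

For $q=\infty$, set $1/q=0$, $\theta=1$ and $\gamma^+=0$.

**Table 1.** Bounds for randomized mechanisms on a segment, for fixed $p$ and growing $n$.

| Objective | Previous bounds | Lower bound (SP) | Upper bound (GSP) |
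|---|---|---|---|
| $-1<p<0$ | none | $1$ | $2(1+p)^{1/p}$ |
| $p=-1$ | none | $\Omega(\log n/\log\log n)$ | $O(\log n)$ |
| $-\infty<p<-1$ | none | $\Omega(n^{\gamma^-(q)})$ | $O(n^{\gamma^+(q)}\log^9 n)$ |
| in particular, $p=-2$ | none | $\Omega(n^{1/5})$ | $O(n^{2/9}\log^9 n)$ |
| $p=-\infty$ | $3/2$ [7], $O(\sqrt n)$ [3] | $\Omega(\log n/\log\log n)$ | $O(\log^3 n)$ |

**A polynomial barrier.** Our main result is the polynomial lower bound for every finite $p<-1$ (Theorem 2). In this range a good site needs both a gap among the agents and the absence of a large crowd near that gap. We show that an SP mechanism cannot reliably pick out such a site from many gaps that have a crowd nearby. For the minimum utility only the gap matters, and the barrier disappears.

**One mechanism for all $p$.** We introduce the Random Scan mechanism. It is an $O(n^{\gamma^+(q)}\log^9 n)$-approximation for all $p\le-1$ simultaneously (Theorem 1), and a constant approximation for each $p>-1$. For $1<q<\infty$,

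$$
\frac{\gamma^+(q)}{\gamma^-(q)}\le\frac{\max\{4q-3,\ q^2+q-1\}}{q^2}\le\frac43,
$$

and the middle expression tends to $1$ as $q\to1$ and as $q\to\infty$.

**The threshold.** Together with the results of Section 4, these bounds show that a constant ratio is achievable if and only if $p>-1$.

**Outline.** Section 2 gives the model, the mechanisms and three basic lemmas. Section 3 treats the polynomial range. Section 4 treats $p>-1$, the harmonic mean and the minimum utility.

### 1.2 Related Work

**Mechanism Design for Obnoxious Facility Location Problems.** Cheng, Yu and Zhang [5] obtain constant ratios for total utility, and Ye, Mei and Zhang [17] also treat squared utilities. Deterministic SP mechanisms have at most two possible outputs [7, 10]. Placing agents at those outputs makes their ratio unbounded for every $p<0$, so we study only randomized mechanisms.

The closest results to ours are the bounds of [7] and [3] in Table 1. Lam et al. [11] optimize the minimum of the agents' *expected* utilities, which is a different objective. The same distinction is studied for desirable facilities in [2]. Li, Plaxton and Sinha [12] give egalitarian mechanisms for agents whose locations are public.

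**$L_p$ Objectives.** For a desirable facility, $L_p$ social costs with $p\ge1$ have been studied on the line [8] and more recently in higher dimensions [4, 9].

**Techniques.** Lemma 2(a) is the partial group strategyproofness of Lu et al. [13]. Lemma 2(b) is the usual convexity argument of incentive theory [16]. Guessing a scale at random is the classify-and-randomly-select method [1]. Our stopping rate uses the stability of exponential weights, as the exponential mechanism [14] does.

## 2 Preliminaries

The agents $N=\{1,\dots,n\}$, with $n\ge2$, have a location profile $\mathbf x\in[0,1]^n$. A randomized mechanism $f$ maps each profile to a distribution of the facility location $Y\in[0,1]$. Write

$$U_{\mathbf x}(z)=\mathbb E_{Y\sim f(\mathbf x)}|z-Y|.$$

The mechanism is *SP* if $U_{\mathbf x}(x_i)\ge U_{\mathbf x'}(x_i)$ whenever $\mathbf x'$ differs from $\mathbf x$ only in coordinate $i$. It is *GSP* if, whenever the two profiles differ only on a nonempty coalition, this inequality holds for some member $i$ of the coalition.

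### 2.1 $L_p$-aggregated Objectives

As in [3], the $L_p$ social utility is

$$\mathrm{su}_p(y,\mathbf x)=\Big(\sum_{i\in N}|x_i-y|^p\Big)^{1/p}.$$

We use the maximum for $p=\infty$, the geometric mean for $p=0$, and the minimum for $p=-\infty$. For $p<0$, the value at an agent's location is $0$, by continuity.

Let $\mathrm{OPT}=\max_y\mathrm{su}_p(y,\mathbf x)$ and $\mathrm{ALG}=\mathbb E\,\mathrm{su}_p(Y,\mathbf x)$. A mechanism is an *$\alpha$-approximation* if $\mathrm{OPT}\le\alpha\cdot\mathrm{ALG}$ on all profiles. Rescaling the segment affects neither this ratio nor strategyproofness.

For $q=-p\in[1,\infty]$ and $A\subseteq N$, let $\nu_A(y)$ be the $q$-norm of the vector $(1/|x_i-y|)_{i\in A}$. We abbreviate

$$w(y)=\mathrm{su}_{-q}(y,\mathbf x)=1/\nu_N(y).$$

### 2.2 GSP Mechanisms

Let $J=\lceil3\log_2n\rceil$ and $\mathcal D=\{1,2,4,\dots,2^J\}$. Our mechanisms use two procedures.

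**Scan.** A scan has a starting point $c_0$ and parameters $(k,M,\delta)$ with $k,M,1/\delta\in\mathcal D$. For $c\in[c_0,1]$, let $\lambda(c)$ be the largest $t\in[0,c-c_0]$ such that $(c-t,c]$ contains at most $k$ reports. Define the stopping rate

$$\phi(c)=\frac1{M\delta}\min\big\{1,\ e^{\lambda(c)/\delta-2J}\big\}.$$

Draw an exponential variable $\xi$ of mean $1$. The scan stops at the first point $C$ with $\int_{c_0}^C\phi\ge\xi$, or at $C=1$ if there is none. Thus it moves rightward and tends to stop after crossing a long, sparsely populated stretch.

**Placement at $C$.** Draw $z$ so that $1/(1-z)$ is uniform on $\mathcal D$, and let $V=\min\{C,z\}$. Return $Y=V$ with probability $(1-z)/(1-V)$, and $Y=1$ otherwise.

**Mechanism 1** (Uniform [3]). Draw $Y$ uniformly from $[0,1]$.

**Mechanism 2** (Random Scan). Do one of the following, each with probability $1/3$.

- Run Mechanism 1.
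- Scan from $0$, and apply the placement at the stopping point.
- Scan from $0$, scan again from the stopping point, and apply the placement at the second stopping point.

For each scan, $k$, $M$ and $1/\delta$ are drawn independently and uniformly from $\mathcal D$.

**Mechanism 3.** Scan from $0$ with $k=M=1$ and $1/\delta$ uniform on $\mathcal D$. Apply the placement at the stopping point.

**Lemma 1.** *Mechanisms 1–3 are GSP.*

*Proof.* Let $\tau$ be the smallest true location in a deviating coalition. We show that a member at $\tau$ does not gain. Fix the branch, the parameters, the exponential variables and $z$. The uniform branch ignores the reports, so consider a branch with scans. Primes denote quantities after the deviation.

The deviation removes no report from $[0,\tau)$. We claim that for each scan,

$$\min\{c_0',\tau\}\ge\min\{c_0,\tau\}\quad\Longrightarrow\quad\min\{C',\tau\}\ge\min\{C,\tau\}.$$

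This is clear if $C'\ge\tau$. Otherwise $c_0\le c_0'\le C'<\tau$, and $\lambda'\le\lambda$ on $[c_0',C']$. Hence $\int_{c_0}^{C'}\phi\ge\int_{c_0'}^{C'}\phi'\ge\xi$, which gives $C\le C'$. Applying the claim to each scan in turn shows that $V'\ge V$ or $V'\ge\tau$.

The placement has mean $z$, whatever $V$ is. Therefore

$$\mathbb E|\tau-Y|=z-\tau+2\,\mathbb E(\tau-Y)_+=z-\tau+2(1-z)\frac{(\tau-V)_+}{1-V}.$$

This is nonincreasing in $V$ and constant for $V\ge\tau$, so the member at $\tau$ does not gain. The same member works for all the random choices that we fixed, so we may average over them. ∎

### 2.3 Basic Lemmas

The function $U_{\mathbf x}$ is convex and $1$-Lipschitz. Its right derivative is $\sigma_{\mathbf x}(z)=2\Pr[Y\le z]-1$, and for $t>0$,

$$U_{\mathbf x}(z-t)+U_{\mathbf x}(z+t)-2U_{\mathbf x}(z)=2\,\mathbb E\,(t-|Y-z|)_+.\tag{2.1}$$

**Lemma 2.** *Let $f$ be SP, and let $\mathbf x'$ be obtained from $\mathbf x$ by moving some agents who are all located at $z$.*

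*(a) We have $U_{\mathbf x}(z)\ge U_{\mathbf x'}(z)$.*

*(b) If they all move to the same point $z'>z$, then*

$$\sigma_{\mathbf x}(z)\le\frac{U_{\mathbf x'}(z')-U_{\mathbf x}(z)}{z'-z}\le\sigma_{\mathbf x'}(z').$$

*Proof.* For (a), move the agents one at a time and apply SP at each step. For (b), apply (a) in both directions and use convexity:

$$U_{\mathbf x'}(z')\ge U_{\mathbf x}(z')\ge U_{\mathbf x}(z)+(z'-z)\sigma_{\mathbf x}(z),$$

$$U_{\mathbf x}(z)\ge U_{\mathbf x'}(z)\ge U_{\mathbf x'}(z')-(z'-z)\sigma_{\mathbf x'}(z').\qquad∎$$

**Lemma 3.** *Let $f$ be SP. Suppose $\mathbf x$ and $\mathbf x'$ differ only in agents who lie in $[u,v]$ in both profiles. Then $|U_{\mathbf x}(z)-U_{\mathbf x'}(z)|\le2(v-u)$ for all $z\in[u,v]$.*

*Proof.* Let $z_1\le\dots\le z_t$ be the locations of these agents in $\mathbf x$, and move them in this order. The $i$th move does not increase $U(z_i)$. Using the Lipschitz property between moves gives

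$$U_{\mathbf x'}(z)-U_{\mathbf x}(z)\le|z-z_1|+(z_t-z_1)+|z_t-z|\le2(v-u).$$

Now exchange the two profiles. ∎

**Lemma 4.** *Let $A$ be a set of at most $k$ agents, where $k\ge1$. In any interval of length $\delta$, the points $y$ satisfying*

$$\sum_{i\in A}\frac1{|x_i-y|}\le\frac{8k\ln(1+2k)}{\delta}$$

*have measure at least $\delta/4$.*

*Proof.* Discard the points within distance $\varepsilon=\delta/(4k)$ of an agent in $A$. They have measure at most $\delta/2$. Over the remaining points, each summand has integral at most $2\int_\varepsilon^{\varepsilon+\delta/2}dt/t=2\ln(1+2k)$. By Markov's inequality, the bound fails on a further set of measure at most $\delta/4$. ∎

## 3 $L_p$ Social Utilities below the Harmonic Mean

### 3.1 Upper Bound

All implicit constants in this subsection are absolute.

**Theorem 1.** *For every $q\in[1,\infty]$, Mechanism 2 is an $O(n^{\gamma^+(q)}\log^9n)$-approximation for the $L_{-q}$ social utility.*

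A scan cannot see the agents just ahead of it. However, stopping slightly earlier is always comparably likely, and an earlier point has a sparse stretch on both sides. The next lemma uses this to show that a scan either finds a good site or has a fair chance of stopping in a prescribed sparse interval.

**Lemma 5.** *Let $n\ge3$ and $g>0$, and consider a scan from $c_0$ with parameters $(k,M,\delta)$. Let $[u,v]\subseteq[c_0,1]$ have length at least $6J\delta$ and at most $k$ agents in its interior. Suppose $A\subseteq N$ satisfies $\nu_{N\setminus A}\le2/g$ on $[c_0,v]$ and, if $q<\infty$, also $|A|\le Mk^q$. Then at least one of the following holds.*

*(i) With probability $\Omega(1)$, we have $C\le1-\delta$ and $\nu_N(C)=O(Jk/\delta+1/g)$. If $q=\infty$ and $k=1$, the factor $J$ can be dropped.*

*(ii) $M>1$ and $\Pr[C\in[u,v]]\ge1/(4M)$.*

*Proof.* On $[u+2J\delta,u+4J\delta]$ we have $\lambda\ge2J\delta$, so $\phi=1/(M\delta)$. A scan that reaches this interval stops in it with probability $1-e^{-2J/M}\ge1/(2M)$. So either the scan stops earlier with probability at least $1/2$, or it stops in this interval with probability at least $1/(4M)$.

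Assume that (ii) fails. Then $\Pr[C\le u+4J\delta]\ge1/4$. On $[c_0,1)$, the stopping point has density

$$\pi(c)=\phi(c)\exp\Big(-\int_{c_0}^c\phi\Big)\le\phi(c).$$

The points $c<1$ with $\lambda(c)<3\delta$ therefore carry probability at most $2^Je^{3-2J}\le1/8$. Hence the set

$$S=\{c\in[c_0,u+4J\delta]:\lambda(c)\ge3\delta\}$$

has probability at least $1/8$.

*Nearby agents.* Let $G$ be the set of $y\in[c_0,v-\delta]$ with

$$\sum_{i:\,|x_i-y|<\delta}\frac1{|x_i-y|}\le\frac{8k\ln(1+2k)}\delta .$$

Take $c\in S$ and $t\in[\delta,2\delta]$. Since $\lambda(c-t)\ge\lambda(c)-t$, we have $\phi(c-t)\ge e^{-2}\phi(c)$, and so $\pi(c-t)\ge e^{-2}\pi(c)$.

Every agent at distance less than $\delta$ from $c-t$ lies in $(c-3\delta,c]$, which contains at most $k$ agents. By Lemma 4, $c-t\in G$ for at least a quarter of the values of $t$. Consequently

$$\Pr[C\in G]\ge\frac1\delta\int_\delta^{2\delta}\!\!\int_S\mathbf 1_G(c-t)\,\pi(c-t)\,dc\,dt\ge\frac{e^{-2}}{32}=:\eta.$$

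*Distant agents.* Let

$$Z(y)=\sum_{i\in A:\,|x_i-y|\ge\delta}\frac{\delta}{|x_i-y|}.$$

Since $\pi\le1/(M\delta)$, we have $\int_GZ\pi\le2|A|\ln(1/\delta)/M\le2J|A|/M$. By Markov's inequality, with probability at least $\eta/2$ both $C\in G$ and $Z(C)\le4J|A|/(\eta M)$ hold.

On this event we bound $\nu_N(C)$ by the triangle inequality.

- Agents at distance less than $\delta$ contribute $O(k\ln(1+2k)/\delta)=O(Jk/\delta)$.
- Each term of $Z$ is at most $1$. So the remaining agents of $A$ contribute at most $Z(C)^{1/q}/\delta=O(Jk/\delta)$ if $q<\infty$, and at most $1/\delta$ if $q=\infty$.
- Agents outside $A$ contribute at most $2/g$.

This proves (i), including its last sentence. ∎

*Proof of Theorem 1.* Let $g=\mathrm{OPT}=w(y^*)$. Some point is at distance at least $1/(2n)$ from all agents, and no distance exceeds $1$. Hence

$$\frac1{2n^2}\le g\le n^{-1/q}.$$

For bounded $n$, the uniform branch has a bounded ratio by Lemma 4. So assume that $n$ is large. Define

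$$k_1=n^{1/(q+\theta^2)},\qquad M_1=k_1^{\theta^2},\qquad k_2=k_1^{1/q},\qquad M_2=1,\qquad \rho_j=g\,k_j^{1/q}.$$

Then $\rho_2\le\rho_1\le1$ and

$$M_1k_2^\theta=k_1^\theta=n^{\gamma^+(q)}.\tag{3.1}$$

For finite $q$ we also have $n=M_1k_1^q$ and $k_1=M_2k_2^q$.

At most $k_j$ agents are at distance less than $\rho_j$ from $y^*$. Indeed, for finite $q$ each of them contributes more than $g^{-q}/k_j$ to the sum $\sum_i|x_i-y^*|^{-q}=g^{-q}$. For $q=\infty$ there are none.

Let $\delta_j$ be the largest integer power of two that is at most $\rho_j/(24J)$. Then $\delta_j\ge1/(96Jn^2)\ge2^{-J}$. A scan of *type $j$* uses $\delta_j$, together with $k_j$ and $M_j$ rounded up to powers of two. For such a scan, alternative (i) of Lemma 5 gives

$$\mathbb E\big[w(C)\mathbf 1\{C\le1-2^{-J}\}\big]=\Omega\Big(\frac{g}{J^2k_j^\theta}\Big).\tag{3.2}$$

**Claim.** *A scan of type 2 satisfies (3.2) whenever $y^*-\rho_1/2\le c_0\le\max\{0,y^*-\rho_1/4\}$.*

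To see this, take $u=\max\{0,y^*-\rho_2/4\}$ and $v=u+\rho_2/4$. The interval $[u,v]$ lies in $[c_0,1]$ and contains at most $k_2$ agents. Let $A$ consist of the at most $k_1$ agents at distance less than $\rho_1$ from $y^*$.

Every $y\in[c_0,v]$ is within $\rho_1/2$ of $y^*$. So $|x_i-y|\ge|x_i-y^*|/2$ for $i\notin A$, and $\nu_{N\setminus A}(y)\le2/g$. Lemma 5 applies, and (ii) is excluded because $M_2=1$. This proves the Claim.

If $y^*<\rho_1/2$, the Claim applies to a single scan of type 2 from $0$. Otherwise, apply Lemma 5 to a scan of type 1 from $0$, with $A=N$ and $[u,v]=[y^*-\rho_1/2,\ y^*-\rho_1/4]$. Under (i), this scan satisfies (3.2). Under (ii), it stops in $[u,v]$ with probability at least $1/(8M_1)$, and the Claim then applies to a second scan of type 2.

By (3.1), in every case some choice of branch and parameters makes the last stopping point satisfy

$$\mathbb E\big[w(C)\mathbf 1\{C\le1-2^{-J}\}\big]=\Omega\Big(\frac{g}{J^2n^{\gamma^+(q)}}\Big).$$

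Mechanism 2 makes this choice with probability at least $\frac13(J+1)^{-6}$.

Finally, if $C\le1-2^{-J}$, one of the $J+1$ values of $z$ satisfies $(1-C)/2<1-z\le1-C$. For that value, the placement returns $C$ with probability at least $1/2$. Hence $\mathrm{ALG}=\Omega\big(g/(J^9n^{\gamma^+(q)})\big)$. ∎

### 3.2 Lower Bound

We now show that a polynomial loss is unavoidable.

**Theorem 2.** *For every fixed $q\in(1,\infty)$, every randomized SP mechanism has approximation ratio $\Omega(n^{\gamma^-(q)})$ for the $L_{-q}$ social utility. The implicit constant depends only on $q$.*

**The profiles.** Take integers $r,T,\ell$ with $4\le2r\le T\le\ell/4$ and $4\mid\ell$, and suppose that $m=\lfloor(n-1)/(2\ell)\rfloor\ge1$. Rescale the segment to $[0,m\ell]$ and divide it into $m$ *cells* of length $\ell$.

Each integer point is the home of one agent, called a *resident*. Each cell also has a *crowd* of $\ell$ agents, who always share a location. The remaining agents, fewer than $2\ell$ in number, stay at $0$.

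Within a cell we use coordinates in $[0,\ell]$. Let $\mathcal A=\{\ell/4,\dots,\ell/2-1\}$. A cell has two kinds of states.

- In state $(\circ,z)$, the residents are at home and the crowd is at $z$.
- In state $(a,z)$, where $a\in\mathcal A$, the crowd is at $z$ and the residents of $a+1,\dots,a+r-1$ have moved to $a$. This opens the *gap* $(a,a+r)$.

We call $(a,a+T)$ a *target* state. The states $(\circ,0)$, $(\circ,\ell)$ and $(a,a\pm2r)$ are *decoy* states. A decoy either has no gap or has its crowd within distance $3r$ of every point of its gap.

Put $\Lambda=4T^2/(r\ell)$. The following lemma does not depend on the objective.

**Lemma 6.** *For every SP mechanism, there is a profile with one cell in a target state and all others in decoy states, on which the facility lies in the target's gap with probability at most $2(2+\Lambda)/m$.*

*Proof.* We define two distributions on decoy states, with $a$ uniform on $\mathcal A$.

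- $P$ chooses $(a,a+2r)$ with probability $1/(2+\Lambda)$, and $(\circ,\ell)$ otherwise.
- $Q$ chooses $(a,a-2r)$ with probability $2/(2+\Lambda)$, and $(\circ,0)$ otherwise.

**Step 1: one cell.** Fix the states of all cells but one, and identify a profile with the state of that cell. Let $\mu_a$ be the probability that $Y\in(a,a+r)$ in state $(a,a+T)$. We prove that, in the coordinates of this cell,

$$\mathbb E_a\mu_a\le2(2+\Lambda)\big(\Pr\nolimits_P[Y\le\ell]-\Pr\nolimits_Q[Y\le0]\big).\tag{3.3}$$

Record the crowd's utility and the slope at its location:

$$h(z)=U_{(\circ,z)}(z),\quad s(z)=\sigma_{(\circ,z)}(z),\qquad h_a(z)=U_{(a,z)}(z),\quad s_a(z)=\sigma_{(a,z)}(z).$$

By Lemma 2(b), for $z<z'$,

$$s(z)\le\frac{h(z')-h(z)}{z'-z}\le s(z'),\tag{3.4}$$

and likewise for $h_a$ and $s_a$. Write $U=U_{(a,a+T)}$. We bound a second difference of $U$ using three kinds of deviations.

First, a crowd at $a\pm2r$ could report $a+T$. Lemma 2(a) and (3.4) give

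$$
\begin{aligned}
U(a+2r)&\le h_a(a+2r)\le h_a(a)+2r\,s_a(a+2r),\\
U(a-2r)&\le h_a(a-2r)\le h_a(a)-2r\,s_a(a-2r).
\end{aligned}\tag{3.5}
$$

Second, the displaced residents at $a$ could report their homes. Lemma 2(a), convexity and (3.4) give

$$
\begin{aligned}
U(a)\ge U_{(\circ,a+T)}(a)&\ge h(a+T)-T\,s(a+T)\\
&\ge h(a+r)+(T-r)\,s(a)-T\,s(a+T).
\end{aligned}\tag{3.6}
$$

Third, start from state $(a,a)$. Move the crowd and the displaced residents to the right together in $r$ unit steps, leaving each resident behind when they reach home. This ends in state $(\circ,a+r)$.

Each step moves agents from one common point to another. By Lemma 2(b), the slope at the crowd's location never decreases, and each step changes the crowd's utility by at least the initial slope $s_a(a)$. Thus

$$h_a(a)\le h(a+r)-r\,s_a(a)\le h(a+r)-r\,s_a(a-2r).\tag{3.7}$$

By (2.1), $2r\mu_a\le U(a-2r)+U(a+2r)-2U(a)$. When we substitute (3.5)–(3.7), the terms $h(a+r)$ cancel and only slopes remain:

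$$\mu_a\le s_a(a+2r)-2s_a(a-2r)+s(a)+\frac Tr\big(s(a+T)-s(a)\big).$$

Since $s$ is nondecreasing, $s(a)\le s(\ell)$ and

$$\sum_{a\in\mathcal A}\big(s(a+T)-s(a)\big)=\sum_{i=0}^{T-1}\big(s(\ell/2+i)-s(\ell/4+i)\big)\le T\big(s(\ell)-s(0)\big).$$

Averaging over the $\ell/4$ values of $a$ gives

$$\mathbb E_a\mu_a\le\big[\mathbb E_as_a(a+2r)+(1+\Lambda)s(\ell)\big]-\big[2\,\mathbb E_as_a(a-2r)+\Lambda s(0)\big].$$

In any state, the slope at a point of the cell lies between $2\Pr[Y\le0]-1$ and $2\Pr[Y\le\ell]-1$. So the first bracket is at most $(2+\Lambda)(2\Pr_P[Y\le\ell]-1)$, and the second is at least $(2+\Lambda)(2\Pr_Q[Y\le0]-1)$. This proves (3.3).

**Step 2: all cells.** Return to global coordinates. For $0\le j\le m$, draw the states of cells $1,\dots,j$ from $P$ and those of the other cells from $Q$, all independently. Let $\Phi_j$ be the resulting probability that $Y\le j\ell$. Since $\Phi_m-\Phi_0\le1$, some $j$ has $\Phi_j-\Phi_{j-1}\le1/m$.

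Average (3.3) for cell $j$, drawing the cells to its left from $P$ and those to its right from $Q$. The right side becomes $2(2+\Lambda)(\Phi_j-\Phi_{j-1})$. Hence some choice of $a$ and of the other cells' states has $\mu_a\le2(2+\Lambda)/m$. ∎

Let $y_0$ be the midpoint of the target's gap in this profile. For fixed $q\ge1$,

$$\sum_{i\in N}|x_i-y_0|^{-q}=O\Big(r^{1-q}+\sum_{t=r}^{2\ell}t^{-q}+\ell\,T^{-q}+\ell^{1-q}\sum_{t=1}^mt^{-q}\Big).\tag{3.8}$$

The first three terms account for the target cell's displaced residents, its other residents and its crowd. For the last term, the $t$th cell on either side holds $O(\ell)$ agents, all at distance at least $t\ell/4$. That term also covers the extra agents at $0$, whose distance is at least $\ell/4$.

*Proof of Theorem 2.* Let $b=\max\{1,3-q\}$ and choose

$$r=\lceil n^{1/(q+b\theta)}\rceil,\qquad T=\lceil r^{1+\theta}\rceil,\qquad \ell=4\lceil r^q\rceil.$$

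Since $1<1+\theta<q$, these parameters are admissible for large $n$. We have $m=\Theta(r^{b\theta})$ and $\Lambda=O(r^{1+2\theta-q})=O(r^{(2-q)\theta})$, so $2+\Lambda=O(r^{(b-1)\theta})$. On the profile of Lemma 6, the target's gap therefore receives probability $O(r^{-\theta})$.

Every term in (3.8) is $O(r^{1-q})$, so $\mathrm{OPT}=\Omega(r^\theta)$.

A point in a decoy's gap has $\ell$ agents within distance $3r$, so its social utility is at most $3r/\ell^{1/q}\le3$. A point in no gap has social utility at most $1/2$. Hence

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le O(r^{-\theta})+\frac3{\mathrm{OPT}}=O(r^{-\theta})=O(n^{-\gamma^-(q)}).\qquad∎$$

## 4 The Remaining $L_p$ Social Utilities

### 4.1 Above the Harmonic Mean

**Theorem 3.** *Mechanism 1 is a $2(1+p)^{1/p}$-approximation for $-1<p<0$, and a $2e$-approximation for $0\le p\le\infty$.*

*Proof.* We may replace $\mathrm{su}_p$ by the $p$-power mean of the distances, whose optimum is at most $1$. For $-1<p<0$ and uniform $Y$,

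$$\mathbb E|x_i-Y|^p=\frac{x_i^{1+p}+(1-x_i)^{1+p}}{1+p}\le\frac{2^{-p}}{1+p}.$$

The function $t\mapsto t^{1/p}$ is convex and decreasing, so Jensen's inequality gives

$$\mathbb E\Big(\frac1n\sum_i|x_i-Y|^p\Big)^{1/p}\ge\frac1{2(1+p)^{1/p}}.$$

Power means are nondecreasing in $p$. Letting $p\to0^-$ therefore gives the second claim. ∎

Mechanism 2 inherits these bounds, and the upper bound in the next theorem, at the cost of a factor $3$.

### 4.2 Harmonic Mean

**Theorem 4.** *For $p=-1$, Mechanism 1 is a $32\ln(1+2n)$-approximation, and every randomized SP mechanism has ratio $\Omega(\log n/\log\log n)$.*

*Proof.* Lemma 4 gives $\mathrm{ALG}\ge1/(32n\ln(1+2n))$ for Mechanism 1, while $\mathrm{OPT}\le1/n$.

For the lower bound, apply Lemma 6 with

$$\ell=4\lceil n/\ln^2n\rceil,\qquad T=\ell/4,\qquad r=\lceil\ell/\ln n\rceil.$$

Then $m=\Theta(\log^2n)$ and $\Lambda=O(\log n)$, so the target's gap receives probability $O(1/\log n)$. By (3.8), $\mathrm{OPT}=\Omega(1/\log\log n)$.

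Outside the target's gap, $\nu_N=\Omega(\log n)$. Indeed, in a decoy's gap the crowd alone contributes at least $\ell/(3r)$. A point in no gap has, on one side, a stretch of length at least $\ell/8$ whose integer points are all occupied. These agents contribute at least $\sum_{t\le\ell/8}1/t$.

Hence $\mathrm{ALG}/\mathrm{OPT}=O(\log\log n/\log n)$. ∎

### 4.3 Minimum Utility

**Theorem 5.** *Mechanism 3 is an $O(\log^3n)$-approximation for the minimum utility.*

*Proof.* Let $g=\mathrm{OPT}\ge1/(2n)$. There is an interval of length $g$ with no agent in its interior. Let $\delta$ be the largest integer power of two that is at most $g/(6J)$. For large $n$, the mechanism chooses this $\delta$ with probability $1/(J+1)$.

Apply Lemma 5 with $q=\infty$, $k=M=1$ and $A=N$. With probability $\Omega(1)$, we have $C\le1-\delta$ and $w(C)=\Omega(g/J)$. As in the proof of Theorem 1, the placement then returns $C$ with probability at least $1/(2(J+1))$. ∎

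The decoys of Section 3.2 are good sites for this objective, so a lower bound needs a different argument.

**Theorem 6.** *Every randomized SP mechanism has ratio $\Omega(\log n/\log\log n)$ for the minimum utility.*

*Proof.* Suppose the ratio is at most an integer $\alpha$. Set

$$K=22\alpha,\qquad L=\big\lfloor\tfrac14\log_K(n-1)\big\rfloor,\qquad \ell_j=K^{4L-3j}.$$

We show that $L\le4\alpha$, which implies the theorem.

Rescale the segment to $[0,n-1]$ and give each agent a distinct integer home. For $0\le j\le L$, we construct a profile $\mathbf x^j$ and an interval $W_j$ of length $\ell_j$ with integer endpoints. In $\mathbf x^j$, the agents whose homes lie in $W_j$ are at home, and every point is within $K^j/2$ of an agent. We start with everybody at home and $W_0=[0,\ell_0]$.

Let $\mathcal X_j$ consist of the profiles obtained from $\mathbf x^j$ by moving, within $W_j$, the agents whose homes lie there. Let $a_j$ and $b_j$ be the infimum and supremum of the chord slopes of $U_{\mathbf x}$ over subintervals of $W_j$, for $\mathbf x\in\mathcal X_j$. Then $0\le b_j-a_j\le2$. It suffices to reduce this difference by $1/(2\alpha)$ at each step.

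*Opening a gap.* For $1\le j\le L$, put $h=K\ell_j$. Then $K^j\le h/K$ and $\ell_{j-1}=K^2h$. The interval $W_{j-1}$ contains $K$ disjoint intervals $(t-2h,t+2h)$ with integer centers. Choose one that has probability at most $1/K$ under $f(\mathbf x^{j-1})$. Obtain $\mathbf x^j$ by moving the agents at $t+1,\dots,t+K^j-1$ to $t$.

The optimum is now $K^j/2$, and points outside the new gap have minimum utility at most $K^{j-1}/2$. So the gap must receive probability at least $1/\alpha-1/K$. For $D=U_{\mathbf x^j}-U_{\mathbf x^{j-1}}$, equation (2.1) gives

$$D(t-h)+D(t+h)-2D(t)\ge2h(1/\alpha-3/K).$$

Lemma 3 gives $|D(t)|\le2h/K$. Hence at least one of $D(t-h)$ and $D(t+h)$ is at least $h(1/\alpha-5/K)$.

*Narrowing the slopes.* Suppose it is $D(t-h)$, and set $W_j=[t-h-\ell_j,\ t-h]$. Since $\mathcal X_j\subseteq\mathcal X_{j-1}$ and $W_j\subseteq W_{j-1}$, we have $a_j\ge a_{j-1}$.

Take $\mathbf x'\in\mathcal X_j$, and obtain $\mathbf x\in\mathcal X_{j-1}$ from it by sending the agents of the new gap home. Apply Lemma 3 to the pair $(\mathbf x',\mathbf x)$ at $t$, and to the pairs $(\mathbf x',\mathbf x^j)$ and $(\mathbf x,\mathbf x^{j-1})$ at $t-h$. Each error is at most $2h/K$, so

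$$\frac{U_{\mathbf x'}(t)-U_{\mathbf x'}(t-h)}h\le\frac{U_{\mathbf x}(t)-U_{\mathbf x}(t-h)}h-\frac{D(t-h)}h+\frac6K\le b_{j-1}-\frac1{2\alpha}.$$

By convexity, the left side bounds every chord slope of $U_{\mathbf x'}$ on $W_j$. Thus $b_j\le b_{j-1}-1/(2\alpha)$.

In the other case, take $W_j=[t+h,\ t+h+\ell_j]$. The same comparisons, with $t+h$ in place of $t-h$, give $b_j\le b_{j-1}$ and $a_j\ge a_{j-1}+1/(2\alpha)$. ∎

## 5 Conclusion

For one obnoxious facility on a segment, randomized SP mechanisms achieve a constant ratio for the $L_p$ social utility exactly when $p>-1$. Every fixed finite $p<-1$ forces a polynomial loss, although the limiting egalitarian objective costs only a polylogarithmic factor.

Two gaps remain on the segment. One is the exact polynomial exponent, which for inverse-square nuisance lies between $1/5$ and $2/9$. The other is the power of the logarithm for the minimum utility. Our mechanism relies on the order of the line, so upper bounds in the Euclidean plane are a further open problem.

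## References

[1] B. Awerbuch, Y. Bartal, A. Fiat, A. Rosén. Competitive non-preemptive call control. SODA, 1994.

[2] Z. Barak, I. Talgam-Cohen. Ex-ante versus ex-post: Egalitarian facility location mechanism design. arXiv:2608.14499, 2026.

[3] H. Chan, J. Lin, C. Wang. Obnoxious facility location problems: Strategyproof mechanisms optimizing $L_p$-aggregated utilities and costs. arXiv:2512.18620, 2025.

[4] H. Chan, J. Lin, C. Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.

[5] Y. Cheng, W. Yu, G. Zhang. Strategy-proof approximation mechanisms for an obnoxious facility game on networks. *Theoretical Computer Science* 497, 2013.

[6] R. L. Church, Z. Drezner. Review of obnoxious facilities location problems. *Computers & Operations Research* 138, 2022.

[7] I. Feigenbaum, J. Sethuraman. Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models. arXiv:1412.3414, 2014.

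[8] I. Feigenbaum, J. Sethuraman, C. Ye. Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs. *Mathematics of Operations Research* 42, 2017.

[9] J. Hastings. Strategic facility location with $p$-norm social costs. arXiv:2606.12187, 2026.

[10] K. Ibara, H. Nagamochi. Characterizing mechanisms in obnoxious facility game. COCOA, 2012.

[11] A. Lam, H. Aziz, B. Li, F. Ramezani, T. Walsh. Proportional fairness in obnoxious facility location. arXiv:2301.04340, 2023.

[12] F. Li, C. G. Plaxton, V. B. Sinha. The obnoxious facility location game with dichotomous preferences. arXiv:2109.05396, 2021.

[13] P. Lu, X. Sun, Y. Wang, Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. EC, 2010.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[15] A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1, 2013.

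[16] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.

[17] D. Ye, L. Mei, Y. Zhang. Strategy-proof mechanism for obnoxious facility location on a line. COCOON, 2015.
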